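# Certifying TEASER without Strong Duality: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the optimality certification theorem for TEASER, the point cloud registration method of Yang, Shi, and Carlone. The theorem says that a Douglas-Rachford iteration bounds the sub-optimality of any rotation estimate, and that the bound tends to zero when the estimate is optimal and a semidefinite relaxation is tight. The existing argument obtains a dual certificate from strong duality and then invokes a convergence theorem. We need neither: we add up the iterates, turn the sum into a feasible matrix for the relaxation, and apply tightness to it. This also gives an explicit iteration bound. A direct calculation replaces the twelve-case matrix inversion behind the algorithm's projection. Finally, we reprove TEASER's scale and rotation error bounds, show that its translation bound is false as stated, and correct it.

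## I. Introduction

*Point cloud registration* asks for the scale, rotation, and translation that carry one set of 3D points onto another. When many putative correspondences are wrong, a fast solver can return a bad estimate without any warning. TEASER and TEASER++ [1] address this with a *Truncated Least Squares* (TLS) cost and a *certifier* for the hardest subproblem, rotation estimation.

We take as the main theorem of [1] the result that makes the fast method certifiable: Theorem 14 (Optimality Certification). Numbers and appendix letters refer to the extended arXiv version.

**Contribution.** Our first contribution (Section V-A) is a proof of both assertions of that theorem, for every initial matrix and every relaxation parameter in $(0,2)$. It uses only the spectral theorem, orthogonal projection, and completing a square.

Our second contribution (Section V-B) is a short derivation of the closed-form projection used by the certifier.

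Our third contribution (Section VI) concerns the other headline result of [1], the error bounds of its Theorem 17. We prove the scale and rotation bounds in full. The translation bound cannot be proved: we give a counterexample and a valid replacement.

**Novelty with respect to [1].** The relaxation, the algorithm, and the one-line eigenvalue argument for soundness come from [1], [2]. The following steps change.

| Step | In [1] | Here |
|---|---|---|
| An exact certificate exists | Dual and bidual programs, Slater's condition, complementary slackness (App. K, L) | Not needed |
| The bound tends to zero | Cited Douglas-Rachford convergence theorem | One telescoping sum |
| Affine projection | Rotated frame, six block formulas, and a matrix of order $K(K+1)/2$ inverted in twelve cases (App. M, U) | One $4\times4$ matrix with known eigenspaces |

## II. Related Work

### A. Certifiable Rotation Search

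**Relaxations.** Yang and Carlone [2] introduced the relaxation studied here. Peng, Fazlyab, and Vidal [3] simplify the derivation of a version without the redundant constraints. They study its tightness through Slater's condition and the KKT conditions. As in [1], tightness is a hypothesis for us.

**Certifiers.** Yang and Carlone [4, Theorem 9] extend Douglas-Rachford certification to other perception problems. Their convergence statement assumes that a certificate exists, so recovering the theorem of [1] from it still takes strong duality. Holmes, Goudar, and Barfoot [5] propose a different certifier, which follows the central path.

### B. Douglas-Rachford Splitting

The classical convergence theory [6], [7] and the residual estimates in [8] compare the iterates with a fixed point. The closest work to our argument is by Ryu, Liu, and Yin [9], who treat problems without fixed points. Our identity (10) is a standard one, and a similar telescoping sum appears in their Lemmas 4 and 5. They obtain vanishing residuals from the theory of infimal displacement vectors, while we obtain them from the sum itself. Replacing a duality theorem by a sum of iterates is in the spirit of Freund and Schapire's proof of the minimax theorem [10].

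### C. Error Bounds

Carlone [11] develops estimation contracts for general outlier-robust problems. Yamamoto, Marchi, and Tabuada [12] prove error bounds for another registration algorithm. Their translation bound, like our corrected one, depends on where the points lie relative to the origin.

## III. Notations and Preliminaries

**Matrices.** There are $K$ measurements, and $n=K+1$. Vectors in $\mathbb R^{4n}$ and matrices of order $4n$ are split into blocks $[x]_i\in\mathbb R^4$ and $[M]_{ij}\in\mathbb R^{4\times4}$, with $0\le i,j\le K$. The space $\mathcal S$ of symmetric matrices of order $4n$ carries the inner product $\langle A,B\rangle=\operatorname{tr}(AB)$. All matrix norms are Frobenius norms, and $\lambda_1$ is the smallest eigenvalue. Note that $M\succeq-\|M\|I$.

**Sets.** Define
$$
\mathcal V=\{Z\in\mathcal S:\ [Z]_{ii}=[Z]_{00},\ \ [Z]_{ij}=[Z]_{ij}^{\mathsf T}\ \text{ for all } i,j\}.
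$$
Its orthogonal complement $\mathcal H$ consists of the matrices in $\mathcal S$ whose $n$ diagonal blocks sum to zero and whose other blocks are skew-symmetric. The projection $\Pi_{\mathcal H}$ subtracts the mean diagonal block from each diagonal block, and replaces each other block by its skew part.

The projection $P=\Pi_+(X)$ onto the positive semidefinite cone sets the negative eigenvalues of $X$ to zero. Hence $X=P-N$ with $P,N\succeq0$ and $\langle P,N\rangle=0$.

**Quaternions.** We identify 3D vectors with pure quaternions, and write the quaternion product as $p\circ q=\Omega_1(p)q=\Omega_2(q)p$. A unit quaternion $q$ represents the rotation $R_qa=q\circ a\circ q^{-1}$.

## IV. Robust Rotation Estimation and Its Relaxation

Given vectors $\bar a_k,\bar b_k\in\mathbb R^3$, noise bounds $\delta_k>0$, and a threshold $\bar c$, the TLS rotation problem is
$$
\mu^\star=\min_{\|q\|=1}\ \sum_{k=1}^K\min\Big(\frac{\|\bar b_k-R_q\bar a_k\|^2}{\delta_k^2},\ \bar c^2\Big).\tag{1}
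$$
Here the estimated scale has been absorbed into $\bar a_k$.

**Quadratic Formulation.** Right multiplication by $q$ preserves norms, so $\|\bar b_k-R_q\bar a_k\|=\|\bar b_k\circ q-q\circ\bar a_k\|$, a classical observation [13]. The $k$-th normalized squared residual is therefore $q^{\mathsf T}W_kq$, where
$$
W_k=\delta_k^{-2}\big(\Omega_1(\bar b_k)-\Omega_2(\bar a_k)\big)^{\mathsf T}\big(\Omega_1(\bar b_k)-\Omega_2(\bar a_k)\big).
$$
The data matrix $Q\in\mathcal S$ of [1] has blocks
$$
[Q]_{kk}=\tfrac12(W_k+\bar c^2I),\qquad [Q]_{0k}=[Q]_{k0}=\tfrac14(W_k-\bar c^2I)\qquad(k\ge1),
$$
and is zero elsewhere. Call $x\in\mathbb R^{4n}$ *feasible* if $[x]_i=\theta_iq$, where $\|q\|=1$, $\theta_0=1$, and $\theta_k=\pm1$. For such $x$,
$$
x^{\mathsf T}Qx=\sum_{k=1}^K\Big(\frac{1+\theta_k}{2}\,q^{\mathsf T}W_kq+\frac{1-\theta_k}{2}\,\bar c^2\Big).
$$
Minimizing over the signs gives the cost in (1). So $\mu^\star$ is the minimum of $x^{\mathsf T}Qx$ over feasible $x$.

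**Semidefinite Relaxation.** Let $J$ have $[J]_{00}=I$ and all other blocks zero. The relaxation of [1], [2] is
$$
\min\ \langle Q,Z\rangle\quad\text{s.t.}\quad Z\in\mathcal V,\quad Z\succeq0,\quad\langle J,Z\rangle=1.\tag{2}
$$
Its rank-one feasible matrices are exactly the matrices $xx^{\mathsf T}$ with $x$ feasible, because $uu^{\mathsf T}=qq^{\mathsf T}$ forces $u=\pm q$. We call (2) *tight* if its optimal value is $\mu^\star$. This holds in particular when (2) has a rank-one optimal solution, which is the definition in [1].

## V. Fast Global Optimality Certification

### A. The Certifier and Its Guarantee

Fix a feasible candidate $\hat x$, with blocks $\hat\theta_i\hat q$ and cost $\hat\mu=\hat x^{\mathsf T}Q\hat x$. Assume $\hat\mu>0$, so that the relative gap is defined; a candidate of cost zero is trivially optimal. Set
$$
C=Q-\hat\mu J,\qquad\tau=\operatorname{tr}C,\qquad S(y)=y\hat x^{\mathsf T}+\hat xy^{\mathsf T},
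$$
$$
\mathcal L=\{M\in C+\mathcal H:\ [M\hat x]_k=0\ \text{ for } k=1,\dots,K\}.\tag{3}
$$
Proposition 3 below shows that $\mathcal L$ is never empty.

> **Algorithm 1: Optimality Certification** [1, Algorithm 3].
> Choose $X_0\in\mathcal S$ and a parameter $\gamma$. For $t=0,1,\dots$ compute
> $$P_t=\Pi_+(X_t),\qquad L_t=\Pi_{\mathcal L}(2P_t-X_t),\qquad X_{t+1}=X_t+\gamma(L_t-P_t),$$
> and $\eta_t=n|\lambda_1(L_t)|/\hat\mu$. On stopping, return the smallest $\eta_t$ found.

**Theorem 1 (Optimality Certification).** *Let $\hat x$ be any feasible candidate and let $X_0\in\mathcal S$ be arbitrary.*

*(a) For every $t$, we have $(\hat\mu-\mu^\star)/\hat\mu\le\eta_t$.*

*(b) If (2) is tight, $\hat\mu=\mu^\star$, and $0<\gamma<2$, then*
$$
\sum_{t=0}^\infty\eta_t^2\ \le\ B:=\frac{n^2\,(\|X_0\|+\tau)^2}{\gamma(2-\gamma)\,\hat\mu^2}.\tag{4}
$$
*In particular $\eta_t\to0$, and the value returned after $T$ iterations is at most $\sqrt{B/T}$.*

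Appendix A contains the proof. Part (a) and the limit $\eta_t\to0$ together form [1, Theorem 14]. The estimate (4) is additional, and $B$ can be computed before the first iteration.

The idea is to look at the matrix that each affine projection removes. It is a positive semidefinite matrix minus a multiple of the step $X_{t+1}-X_t$. The steps telescope, so the sum of the removed matrices is positive semidefinite up to a boundary term. Adding multiples of $I$ and $\hat x\hat x^{\mathsf T}$ then produces a matrix to which tightness applies.

**Remark 2 (Agreement with the Original Algorithm).** In [1] all matrices are conjugated by the orthogonal matrix $I_n\otimes\Omega_1(\hat q)$. This isometry preserves $\mathcal H$, $J$, and eigenvalues, so it does not change the numbers $\eta_t$.

The set (3) is the one whose projection is computed in [1, App. U]. The definition in [1, App. L] also requires $[M\hat x]_0=0$. To compare them, note that the diagonal blocks of any $H\in\mathcal H$ sum to zero and its other blocks cancel in pairs. Thus
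$$
\sum_{i}\hat\theta_i[H\hat x]_i=\Big(\sum_{i,j}\hat\theta_i\hat\theta_j[H]_{ij}\Big)\hat q=0.\tag{5}
$$
It follows that $[M\hat x]_0=\Gamma\hat q$ for every $M\in\mathcal L$, where $\Gamma=\sum_{i,j}\hat\theta_i\hat\theta_j[C]_{ij}$. The extra condition therefore either changes nothing or makes the set empty. For an optimal candidate it changes nothing: then $\Gamma\succeq0$ and $\hat q^{\mathsf T}\Gamma\hat q=0$, so $\Gamma\hat q=0$.

### B. Closed-form Projection

**Proposition 3 (Projection onto $\mathcal L$).** *Given $X\in\mathcal S$, let $Y=C+\Pi_{\mathcal H}(X-C)$. Put $w_k=\hat\theta_k[Y\hat x]_k$ for $k\ge1$, and $w_0=-\sum_{k\ge1}w_k$. Define $y$ by $[y]_i=\hat\theta_iz_i$, where*
$$
z_i=\Big(\frac12\,\hat q\hat q^{\mathsf T}+\frac{2}{n+2}\,(I-\hat q\hat q^{\mathsf T})\Big)w_i.
$$
*Then $\mathcal L$ is nonempty and $\Pi_{\mathcal L}(X)=Y-\Pi_{\mathcal H}(S(y))$.*

Appendix B verifies this formula, which takes $O(K^2)$ operations to evaluate.

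## VI. Performance Guarantees

We now turn to the distance between TEASER's output $(\hat s,\hat R,\hat{\mathbf t})$ and the ground truth $(s^\circ,R^\circ,\mathbf t^\circ)$. A correspondence $(a_i,b_i)$ is an *inlier* if $\|b_i-s^\circ R^\circ a_i-\mathbf t^\circ\|\le\beta$. We use the defaults of [1], namely $\bar c=1$ and all pairs of points. Put
$$
\bar a_{ij}=a_j-a_i,\qquad\bar b_{ij}=b_j-b_i,\qquad\alpha_{ij}=2\beta/\|\bar a_{ij}\|.
$$
TEASER minimizes costs of the form $\sum\min(r^2,1)$ for the scale, the rotation, and each translation coordinate $l$, in that order. The respective residuals $r$ are
$$
\frac{\big|s-\|\bar b_{ij}\|/\|\bar a_{ij}\|\big|}{\alpha_{ij}},\qquad
\frac{\|\bar b_{ij}-\hat sR\bar a_{ij}\|}{2\beta},\qquad
\frac{|(b_i-\hat s\hat Ra_i-\mathbf t)_l|}{\beta}.
$$
It solves the scalar subproblems exactly. The *consensus set* of a parameter value is the set of measurements with $r\le1$.

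**Theorem 4 (Corrected Estimation Contract).** *Assume the hypotheses of [1, Theorem 17]:*

1. *There are four non-coplanar inliers $i,j,h,k$.*
2. *In each subproblem, the maximum consensus set $\mathcal I$ contains all measurements formed from inliers.*
3. *Every other consensus set has fewer than $|\mathcal I|-\varepsilon$ elements, where $\varepsilon$ is the sum of squared residuals over $\mathcal I$ at a maximum consensus solution.*
4. *The rotation estimate is certified to be globally optimal.*

*Let $\alpha=\max(\alpha_{ij},\alpha_{ih},\alpha_{ik})$. Let $\sigma>0$ be the smallest singular value of the matrix $U$ whose columns are the unit vectors along $\bar a_{ij},\bar a_{ih},\bar a_{ik}$. Let $d$ be the distance from the origin to the convex hull of the inlier source points. Then*
$$
|\hat s-s^\circ|\le2\alpha,\qquad\|\hat s\hat R-s^\circ R^\circ\|\le2\sqrt3\,\alpha/\sigma,\tag{6}
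$$
$$
\|\hat{\mathbf t}-\mathbf t^\circ\|\le(1+\sqrt3)\beta+2\sqrt3\,\alpha d/\sigma.\tag{7}
$$

The proof is in Appendix C. The bounds (6) imply the scale and rotation bounds of [1], and our argument for them condenses the one given there.

In place of (7), [1] claims the bound $(9+3\sqrt3)\beta$. When $d=0$, inequality (7) improves on this. In general the claim fails.

**Proposition 5 (No Translation Bound in Terms of $\beta$ Alone).** *For all $\beta,d>0$, there is an outlier-free instance satisfying hypotheses 1–4 with $\|\hat{\mathbf t}-\mathbf t^\circ\|=\beta d$.*

Appendix D constructs the instance, and $d=15>9+3\sqrt3$ contradicts the published bound. The slip is in [1, App. P]. There, one point's equation is subtracted from each of three others, and a term $2(\mathbf t^\circ-\hat{\mathbf t})$ is kept, although the translation cancels completely. This does not affect the certification theorem.

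## VII. Conclusion

The convergence of TEASER's certifier follows directly from tightness, once the iterates are summed. The existence of an exact certificate becomes a consequence: under the hypotheses of Theorem 1(b), $\operatorname{tr}L_t=\tau$ and $\lambda_1(L_t)\to0$, so the $L_t$ are bounded and have a positive semidefinite limit point in $\mathcal L$. The scale and rotation guarantees of [1] stand, while the translation guarantee must account for the position of the origin.

## Appendices

### A. Proof of Theorem 1: Optimality Certification

The first step proves (a). The second records the effect of one iteration, and the third sums it to prove (b).

**1) Soundness.** Since $L_t-C\in\mathcal H=\mathcal V^\perp$,
$$
\langle L_t,Z\rangle=\langle C,Z\rangle\qquad\text{for all } Z\in\mathcal V.\tag{8}
$$
Take $Z=xx^{\mathsf T}$, where $x$ is feasible and has cost $\mu^\star$. As $\|x\|^2=n$,
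$$
n\lambda_1(L_t)\le x^{\mathsf T}L_tx=\mu^\star-\hat\mu\le0.
$$
This proves (a).

**2) One Iteration.** Write $X_t=P_t-N_t$ and $D_t=L_t-P_t$. We have $L_t\succeq D_t\succeq-\|D_t\|I$ and $\lambda_1(L_t)\le0$, so
$$
|\lambda_1(L_t)|\le\|D_t\|.\tag{9}
$$
Because $\langle M,S(y)\rangle=2y^{\mathsf T}M\hat x$, the direction space of $\mathcal L$ is the orthogonal complement of $\mathcal V+\{S(y):[y]_0=0\}$. The matrix removed by the projection is $2P_t-X_t-L_t=N_t-D_t$, and it is orthogonal to that direction space. Hence
$$
N_t-D_t=V_t+S(y_t)\qquad\text{with } V_t\in\mathcal V,\quad[y_t]_0=0.
$$
By (3), $\langle L_t,S(y_t)\rangle=0$. Using (8) and $\langle P_t,N_t\rangle=0$, we get
$$
\langle C,V_t\rangle=\langle P_t+D_t,\ N_t-D_t\rangle=-\langle X_t,D_t\rangle-\|D_t\|^2.
$$
Expanding $\|X_{t+1}\|^2=\|X_t+\gamma D_t\|^2$ now gives
$$
\gamma(2-\gamma)\|D_t\|^2=\|X_t\|^2-\|X_{t+1}\|^2-2\gamma\langle C,V_t\rangle.\tag{10}
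$$

**3) Summing the Iterations.** Assume the hypotheses of (b). A nonzero positive semidefinite $Z\in\mathcal V$ has $\langle J,Z\rangle=\operatorname{tr}(Z)/n>0$, so it is a positive multiple of a feasible matrix of (2). Since (2) has optimal value $\hat\mu$,
$$
\langle C,Z\rangle\ge0\qquad\text{for all } Z\in\mathcal V\text{ with } Z\succeq0.\tag{11}
$$
Taking $Z=I$ shows that $\tau\ge0$.

Fix $T$, and put $V=\gamma\sum_{t<T}V_t$, $y=\gamma\sum_{t<T}y_t$, and $\rho=\|X_0\|+\|X_T\|$. The steps $\gamma D_t$ telescope, so
$$
V+S(y)=\gamma\sum_{t<T}N_t+X_0-X_T\ \succeq\ -\rho I.
$$
For any $\kappa>0$, expanding $(\kappa\hat x-y)(\kappa\hat x-y)^{\mathsf T}\succeq0$ gives $S(y)\preceq\kappa\hat x\hat x^{\mathsf T}+\kappa^{-1}\|y\|^2I$. Therefore
$$
Z=V+\kappa\hat x\hat x^{\mathsf T}+\big(\rho+\kappa^{-1}\|y\|^2\big)I
$$
is positive semidefinite, and each of its three terms lies in $\mathcal V$. Apply (11), use $\hat x^{\mathsf T}C\hat x=0$, and let $\kappa\to\infty$. The result is $-\langle C,V\rangle\le\tau\rho$.

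Summing (10) over $t<T$ then yields
$$
\begin{aligned}
\gamma(2-\gamma)\sum_{t<T}\|D_t\|^2
&\le\|X_0\|^2-\|X_T\|^2+2\tau\big(\|X_0\|+\|X_T\|\big)\\
&=(\|X_0\|+\tau)^2-(\|X_T\|-\tau)^2.
\end{aligned}
$$
Drop the last square, let $T\to\infty$, and apply (9) to obtain (4). ∎

### B. Proof of Proposition 3: Projection onto $\mathcal L$

Let $G=\Pi_{\mathcal H}(S(y))$. The blocks of $S(y)$ are $\hat\theta_i\hat\theta_j(z_i\hat q^{\mathsf T}+\hat qz_j^{\mathsf T})$. Since $\sum_iz_i=0$, its diagonal blocks already sum to zero. Thus, for $j\ne i$,
$$
[G]_{ii}=z_i\hat q^{\mathsf T}+\hat qz_i^{\mathsf T},\qquad
[G]_{ij}=\tfrac12\hat\theta_i\hat\theta_j\big((z_i-z_j)\hat q^{\mathsf T}-\hat q(z_i-z_j)^{\mathsf T}\big).
$$
Using $\sum_j(z_i-z_j)=nz_i$, we find
$$
\hat\theta_i[G\hat x]_i=(I+\hat q\hat q^{\mathsf T})z_i+\frac n2(I-\hat q\hat q^{\mathsf T})z_i
=\Big(2\hat q\hat q^{\mathsf T}+\frac{n+2}{2}(I-\hat q\hat q^{\mathsf T})\Big)z_i=w_i.
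$$
So $[(Y-G)\hat x]_k=0$ for $k\ge1$, and $Y-G\in\mathcal L$.

It remains to check orthogonality. Let $H$ be the difference of two elements of $\mathcal L$. Then $H\in\mathcal H$, and $H\hat x=0$ by (3) and (5). Since $X-Y\perp\mathcal H$,
$$
\langle X-(Y-G),H\rangle=\langle G,H\rangle=\langle S(y),H\rangle=2y^{\mathsf T}H\hat x=0.\qquad∎
$$

### C. Proof of Theorem 4: Corrected Estimation Contract

**1) The Inliers Are Kept.** Consider a subproblem with $m$ measurements, and let $\mathcal J$ be the consensus set of its TLS minimizer. The optimal cost is at least $m-|\mathcal J|$. It is also at most $m-|\mathcal I|+\varepsilon$, the cost of the maximum consensus solution. So $|\mathcal J|\ge|\mathcal I|-\varepsilon$, and hypothesis 3 forces $\mathcal J=\mathcal I$. By hypothesis 2, every inlier measurement has residual at most $1$ at TEASER's output.

**2) Scale and Rotation.** Let $A=\hat s\hat R-s^\circ R^\circ$. For inliers $i,j$, both $\hat s\hat R\bar a_{ij}$ and $s^\circ R^\circ\bar a_{ij}$ lie within $2\beta$ of $\bar b_{ij}$. Hence $\|Au\|\le2\alpha$ for each column $u$ of $U$. This gives (6):
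$$
|\hat s-s^\circ|=\big|\,\|\hat s\hat Ru\|-\|s^\circ R^\circ u\|\,\big|\le\|Au\|\le2\alpha,\qquad
\sigma\|A\|\le\|AU\|\le2\sqrt3\,\alpha.
$$

**3) Translation.** For an inlier $i$, the point $b_i$ lies within $\sqrt3\beta$ of $\hat s\hat Ra_i+\hat{\mathbf t}$ and within $\beta$ of $s^\circ R^\circ a_i+\mathbf t^\circ$. So
$$
\|Ap+\hat{\mathbf t}-\mathbf t^\circ\|\le(1+\sqrt3)\beta
$$
holds for $p=a_i$. By convexity it holds on the convex hull of these points. Choose $p$ in the hull with $\|p\|=d$, and use $\|Ap\|\le\|A\|d$ to obtain (7). ∎

### D. Proof of Proposition 5: No Translation Bound in Terms of $\beta$ Alone

Let $p=de_1$, and take the four correspondences $a_i=b_i=p+v_i$ with $v_i\in\{0,e_1,e_2,e_3\}$. Let the ground truth be
$$
(s^\circ,R^\circ,\mathbf t^\circ)=(1+\beta,\ I,\ -\beta p).
$$
Then $b_i-s^\circ R^\circ a_i-\mathbf t^\circ=-\beta v_i$. So all four points are inliers, and hypothesis 1 holds.

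In turn, $s=1$, $R=I$, and $\mathbf t=0$ are the unique parameter values of zero cost. TEASER therefore returns $(1,I,0)$, and its translation error is $\beta d$. In each subproblem the maximum consensus set contains every measurement and $\varepsilon=0$. Any other consensus set is a proper subset, so hypotheses 2 and 3 hold.

For hypothesis 4, we show that (2) has a unique optimal solution and that it has rank one. Write a feasible $Z$ as $FF^{\mathsf T}$, with block rows $F_0,\dots,F_K$. Since $Z\in\mathcal V$ and $\bar c=1$,
$$
\langle Q,Z\rangle=\frac14\sum_{k=1}^K\Big(\|W_k^{1/2}(F_0+F_k)\|^2+\|F_0-F_k\|^2\Big)\ \ge\ 0.
$$
Equality holds exactly when $F_k=F_0$ and $W_kF_0=0$ for all $k$. Only the identity rotation makes all residuals zero, so the common kernel of the $W_k$ is the line spanned by the identity quaternion $\hat q$. The unique optimal solution thus has every block equal to $\hat q\hat q^{\mathsf T}$. This is the rank-one certificate required in [1]. ∎
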